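# A Selection Theorem for Dirichlet and Obstacle Constraints, Outside Countably Many Sobolev Exponents

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with compactness for the convergence of convex sets introduced by Mosco [16], when the sets are the constraints of a Dirichlet or an obstacle problem:

$$K_n^p=W_0^{m,p}(\Omega_n)\qquad\text{or}\qquad K_n^p=\{v\in W_0^{m,p}(D):v\ge\psi_n\}.\tag{1}$$

Here $D$ is a bounded open subset of $\mathbb R^d$, $d\ge2$, and $m\ge1$. The open sets $\Omega_n\subset D$ and the obstacles $\psi_n$ are arbitrary.

In finite dimensions every sequence of closed convex sets has a convergent subsequence, the empty limit being allowed. For the sets (1) this is false. The solutions may converge only weakly, and the limit problem may then contain the "strange term" of Cioranescu and Murat [7].

In the examples of [16, Lemmas 1.7 and 1.8] the exponent $p$ is arbitrary but fixed. However, the same $\Omega_n$ or $\psi_n$ define sets (1) for all $1<p<\infty$ at once. We ask for how many exponents a single sequence can lose compactness, and what the set of exponents at which it diverges can be.

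In Section 1 we answer the first question with Theorem A: *every sequence (1) has a subsequence which converges in the sense of Mosco for all but countably many $p$.* No geometric or capacitary hypothesis is needed, and the order $m$ is arbitrary. At the exponents of convergence, provided the limit set is nonempty, solutions of uniformly monotone problems converge strongly and no strange term appears. The proof is in Section 2.

In Section 3 we turn to the second question. By Theorem B, the exceptional sets for sequences of open sets are exactly the countable subsets of $(1,d]$, for every $m$ and $d$. If no subsequence is taken, the exponents of divergence form the union of an open set and a countable set. For $m=1$ we determine all the sets which occur.

Theorem C does the same, for $m=1$, for the approximation of a fixed compact set from outside. For example, there is a compact set on which the Dirichlet problem is unstable precisely for the rational $p\in(1,d]$, but none on which it is unstable precisely for the irrational ones. Theorems B and C are proved in Section 4.

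The known results that we use, and the closest earlier work, are collected in Section 0.

## 0. Preliminary Remarks

### 1. *Notation*

Exponents belong to $(1,\infty)$, and $p'=p/(p-1)$. Countable sets may be finite or empty. We fix $m\ge1$ and put $X_p=W_0^{m,p}(D)$, with

$$\|u\|_p=\Big(\frac1{|D|}\int_D|\nabla^mu|^p\Big)^{1/p}.$$

Thus $X_q\subset X_p$ and $\|u\|_p\le\|u\|_q$ for $p<q$. Functions are extended by zero. Weak convergence in $X_p$ implies convergence in $L^p$ of the derivatives of order $<m$, and uniform convergence of these derivatives if $p>d$.

### 2. *Some Definitions*

Let $(K_n)$ be a sequence of subsets of $X_p$. As in [16], $\text{s-}\underline{\mathrm{Lim}}\,K_n$ and $\text{w-}\underline{\mathrm{Lim}}\,K_n$ are the sets of strong and of weak limits of sequences with $u_n\in K_n$ for all large $n$. The set of weak limits of sequences $u_k\in K_{n_k}$, $n_k\to\infty$, is $\text{w-}\overline{\mathrm{Lim}}\,K_n$. The first of these sets is closed, and consists of the $u$ with $\operatorname{dist}(u,K_n)\to0$.

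The sequence *converges* if $\text{s-}\underline{\mathrm{Lim}}\,K_n=\text{w-}\overline{\mathrm{Lim}}\,K_n$. It *converges weakly* if $\text{w-}\underline{\mathrm{Lim}}\,K_n=\text{w-}\overline{\mathrm{Lim}}\,K_n$. The limit may be empty.

A *scale* is a family $K=(K^p)_{1<p<\infty}$ of closed convex sets $K^p\subset X_p$ with $K^q\subset K^p$ for $p<q$. We call it

- *of Dirichlet type* if each $K^p$ is a linear subspace and $\varphi K^p\subset K^p$ for all $\varphi\in C_0^\infty(D)$;
- *of obstacle type* if $K^p+\varphi\subset K^p$ for all $p$ and all nonnegative $\varphi\in C_0^\infty(D)$.

The sets (1) are examples. Thin obstacles are included, by taking the closures in $X_p$ of $\{\varphi\in C_0^\infty(D):\varphi\ge\psi\text{ on }E\}$.

A set of exponents is *admissible* if it is the union of an open set and a countable set. Equivalently, it is a countable union of compact intervals, which may reduce to points.

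### 3. *Facts from Potential Theory*

We use the following results [1, Theorems 1.2.3, 4.5.2, 6.2.1 and 9.1.3]. The abbreviation q.e. means outside a set of zero $W^{1,p}$-capacity, and refers to quasi-continuous representatives.

**I** (Calderón). Convolution with the Bessel kernel $k_j$ is an isomorphism of $L^p(\mathbb R^d)$ onto $W^{j,p}(\mathbb R^d)$, and of $W^{-j,p'}(\mathbb R^d)$ onto $L^{p'}(\mathbb R^d)$. The kernel is positive, continuous off the origin and exponentially decreasing. If $j<d$, then $k_j(z)\le C|z|^{j-d}$.

**II** (Wolff). If $s\le d$ and $\mu$ is a positive measure, then

$$\|\mu\|_{W^{-1,s'}}^{s'}\le C\int\!\!\int_0^1\Big(\frac{\mu(B(z,t))}{t^{d-s}}\Big)^{1/(s-1)}\frac{dt}t\,d\mu(z).$$

**III.** Quasi-every point is a Lebesgue point of a given $u\in W^{1,p}(\mathbb R^d)$.

**IV.** Let $\Omega$ be open. A function $u\in W^{1,p}(\mathbb R^d)$ belongs to $W_0^{1,p}(\Omega)$ if and only if $u=0$ q.e. off $\Omega$. For $p>d$, a function $u\in W^{m,p}(\mathbb R^d)$ belongs to $W_0^{m,p}(\Omega)$ if and only if its derivatives of order $<m$ vanish everywhere off $\Omega$.

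### 4. *References for a Fixed Exponent*

For $m=1$, compactness is classically recovered by enlarging the class of problems. See Dal Maso–Mosco [9] and Dal Maso–Murat [10] for Dirichlet problems, and Attouch–Picard [2] for obstacles. Convergence of the obstacle sets themselves was studied by Dal Maso [8] and, in higher order, by Vitali [19]. The spaces $W_0^{1,p}(\Omega_n)$ have a convergent subsequence if $p>d$, or if $p>d-1$ and the complements have a bounded number of components (Šverák [18], Bucur–Trebeschi [6]).

### 5. *References for Several Exponents*

Two results are closest to ours. Boccardo and Murat [4], using Murat's compactness lemma [17], proved that weak convergence of obstacles in $W^{1,q}$ implies convergence of the obstacle sets in $W^{1,p}$ for $p<q$. Bucur, Buttazzo and de Villeroché [5, Theorem 2.7] proved, for a sequence of domains and $m=1$, that the limit measure for a smaller exponent vanishes where the limit measure for a larger exponent is finite.

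For the sets (1) with $m=1$, these two results amount to part (a) of Theorem A. The proof in [5] composes with Lipschitz functions, which is not available for $m\ge2$, and we use a different argument. To our knowledge the selection theorem, and the characterizations in Theorems B and C, are new even for $m=1$.

Monotonicity in $p$ and its jumps on a fixed domain were studied by Lindqvist [15], Hedberg–Kilpeläinen [14] and Degiovanni–Marzocchi [11]. For the stability of compact sets at a given exponent, see Bagby [3], Hedberg [13] and [1, Section 11.5].

## 1. Arbitrary Sequences of Constraints

**Theorem A.** *Let $(K_n)$ be a sequence of scales, each of Dirichlet type or of obstacle type.*

(a) *If $p<q$, then $\text{w-}\underline{\mathrm{Lim}}\,K_n^q\subset\text{s-}\underline{\mathrm{Lim}}\,K_n^p$, the limits being taken in $X_q$ and $X_p$ respectively.*

(b) *If $(K_n^q)$ converges weakly in $X_q$ for all $q$ in a dense subset of $(1,\infty)$, then $(K_n^p)$ converges in $X_p$ for all $p$ outside a countable set.*

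(c) *There always exist a subsequence $(K_{n_k})$ and a countable set $\Sigma$ such that $(K_{n_k}^p)$ converges in $X_p$ for every $p\notin\Sigma$.*

Let $T:X_p\to X_p^*$ be bounded and hemicontinuous, with

$$\langle Tu-Tv,u-v\rangle\ge\|u-v\|_p\,\gamma(\|u-v\|_p),\tag{1.1}$$

where $\gamma$ is continuous and strictly increasing, $\gamma(0)=0$ and $\gamma(\infty)=\infty$. Mosco proved that for such $T$ the convergence of nonempty closed convex sets to a nonempty limit implies the strong convergence of the solutions of the variational inequalities [16, Corollary of Theorem A]. Hence we obtain the following.

**Corollary of Theorem A.** *Take the subsequence in* (c). *Let $p\notin\Sigma$, and suppose that the limit $K^p$ is nonempty, as it always is for scales of Dirichlet type. Then, for every $T$ as above, the solutions of*

$$u_k\in K_{n_k}^p:\quad\langle Tu_k,v-u_k\rangle\ge0\quad\text{for all }v\in K_{n_k}^p$$

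*exist for large $k$ and converge strongly in $X_p$ to the solution of the inequality for the same $T$ on $K^p$.*

Neither the subsequence nor $\Sigma$ depends on $T$. The corollary applies in particular to the operators of order $2m$ in [16, Section 3].

*Remark 1.1.* Part (c) fails for general scales, even of linear subspaces. Let $m=1$ and

$$K_n^p=\{v\in X_p:\partial_1v=0\text{ a.e. where }\sin nx_1>0\}.$$

A strong limit along a subsequence has $\partial_1v=0$, hence $v=0$. On the other hand, let $\rho_n(0)=0$ and $\rho_n'(t)=2\cdot1_{\{\sin nt\le0\}}$. Every $\varphi\in C_0^\infty(D)$ is the weak limit of $\varphi(\rho_n(x_1),x_2,\dots,x_d)$, which belongs to $K_n^p$ for large $n$. Thus no subsequence converges for any $p$.

## 2. Proof of Theorem A

### 1. *Proof of* (a)

A weakly null sequence in $X_q$ may concentrate and oscillate. Lowering the exponent removes the concentration, but not the oscillation. The first lemma, a variant of the usual decomposition lemmas (compare [12]), isolates the oscillating part. The second allows us to cancel that part by a multiplication, which respects every constraint of Dirichlet type.

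**Lemma 2.1.** *Let $p<q<r$, $\varepsilon>0$ and $g_n\rightharpoonup0$ in $X_q$. Along a subsequence there are $h_n\in C_0^\infty(D)$, supported in a fixed compact subset of $D$, such that*

$$h_n\rightharpoonup0\ \text{ in }X_r,\qquad\limsup\|g_n-h_n\|_p\le\varepsilon.$$

*Proof.* For $\zeta\in C_0^\infty(D)$ with $0\le\zeta\le1$, the Leibniz rule and Hölder's inequality give

$$\limsup\|(1-\zeta)g_n\|_p\le C\,|\{x\in D:\zeta(x)\ne1\}|^{1/p-1/q},$$

with $C$ independent of $\zeta$. Fix $\zeta$ so that this is at most $\varepsilon/2$.

By I, $g_n=k_m*f_n$ with $f_n\rightharpoonup0$ in $L^q(\mathbb R^d)$. For $\lambda>0$ write $f_n=a_n+b_n$, where $a_n=f_n1_{\{|f_n|\le\lambda\}}$. Then $\|b_n\|_{L^p}^p\le C\lambda^{p-q}$, and $(a_n)$ is bounded in $L^q\cap L^r$. Along a subsequence, $a_n\rightharpoonup a$ in both spaces. Since $b_n\rightharpoonup-a$, we also have $\|a\|_{L^p}^p\le C\lambda^{p-q}$.

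Put $h_n=\zeta\cdot(k_m*(a_n-a))$. Then $h_n\rightharpoonup0$ in $X_r$, and

$$\|\zeta g_n-h_n\|_p=\|\zeta\cdot(k_m*(b_n+a))\|_p\le C_\zeta\lambda^{1-q/p}\le\varepsilon/2$$

if $\lambda$ was chosen large enough. Finally we mollify $h_n$, with an error at most $1/n$ in $X_r$. ∎

**Lemma 2.2.** *For $u\in X_q$ and $\delta>0$ there are $\chi,\theta\in C_0^\infty(D)$, with $0\le\chi\le1$, such that*

$$\|\chi u\|_q<\delta,\qquad\|1-\chi-\theta u\|_{L^q(D)}<\delta.$$

*Proof.* Let $Z=\{x\in D:u(x)=0\}$. A function of $L^{q'}(D)$ which annihilates all products $\theta u$, $\theta\in C_0^\infty(D)$, vanishes a.e. off $Z$. By the Hahn–Banach theorem, these products approximate $1_{D\setminus Z}$ in $L^q(D)$. It remains to find $\chi$ close to $1_Z$ in $L^q$ with $\|\chi u\|_q$ small.

Call a dyadic cube $Q$ of side $\rho$ *good* if $Q\subset D$ and $|Q\cap Z|\ge|Q|/2$. Let $Z_\rho$ be the union of the good cubes. By the Lebesgue density theorem, $|Z_\rho\,\triangle\,Z|\to0$ as $\rho\to0$.

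All derivatives of $u$ of order $\le m$ vanish a.e. on $Z$. We may therefore iterate the Poincaré inequality for functions vanishing on half of a cube, and obtain on every good cube

$$\|\nabla^ju\|_{L^q(Q)}\le C\rho^{m-j}\|\nabla^mu\|_{L^q(Q)},\qquad0\le j\le m.\tag{2.1}$$

Take $\chi_0\in C_0^\infty((0,1)^d)$, with $0\le\chi_0\le1$, equal to $1$ on a set of measure at least $1-\tau$. Let $\chi$ be the sum of its rescaled copies on the good cubes. Then

$$\|\chi-1_Z\|_{L^q}^q\le\tau|D|+|Z_\rho\,\triangle\,Z|,$$

while (2.1) gives

$$\|\nabla^m(\chi u)\|_{L^q}\le C_\tau\|\nabla^mu\|_{L^q(Z_\rho\setminus Z)}.$$

It suffices to choose first $\tau$ and then $\rho$ small. ∎

*Proof of* (a) *of Theorem A.* Let $u_n\in K_n^q$ and $u_n\rightharpoonup u$ in $X_q$. It is enough to show that, for each $\varepsilon>0$, every subsequence has a further subsequence along which there are $v_n\in K_n^p$ with

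$$\limsup\|v_n-u\|_p\le2\varepsilon.\tag{2.2}$$

We may therefore suppose that all $K_n$ have the same type.

Choose $r>\max\{q,d\}$ with $1/q+1/r\le1/p$, and apply Lemma 2.1 to $g_n=u_n-u$. Then $M=\sup\|h_n\|_r$ is finite, and the derivatives of $h_n$ of order $<m$ tend to zero uniformly.

For scales of obstacle type, take a nonnegative $\eta\in C_0^\infty(D)$ equal to $1$ on the supports of all $h_n$, and put

$$v_n=u_n+\big(\eta\sup|h_n|-h_n\big).$$

The added function is nonnegative, so $v_n\in K_n^p$. Since $v_n-u=g_n-h_n+o(1)$ in $X_p$, (2.2) holds.

For scales of Dirichlet type, take $\chi,\theta$ from Lemma 2.2 and put

$$v_n=(1-\chi-\theta h_n)\,u_n\in K_n^p.$$

We have

$$v_n-u=(1-\chi)(g_n-h_n)-\chi u+(1-\chi-\theta u_n)h_n.\tag{2.3}$$

The derivatives of $g_n-h_n$ of order $<m$ tend to zero in $L^p$, and $0\le\chi\le1$. Hence the norm of the first term has upper limit at most $\varepsilon$. The second term has norm less than $\delta$. For the third we write

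$$\nabla^m\big[(1-\chi-\theta u_n)h_n\big]=(1-\chi-\theta u)\nabla^mh_n-\theta g_n\nabla^mh_n+R_n.$$

Each term of $R_n$ is the product of a function bounded in $L^q$ and a derivative of $h_n$ of order $<m$. Thus $R_n\to0$ in $L^p$. Also $\theta g_n\nabla^mh_n\to0$ in $L^p$, because $g_n\to0$ in $L^q$ and $\nabla^mh_n$ is bounded in $L^r$. The remaining term has $L^p$ norm at most $CM\delta$, with $C$ independent of $\delta$.

Hence $\limsup\|v_n-u\|_p\le\varepsilon+\delta+CM\delta$. Since $M$ was fixed before $\delta$, this gives (2.2). ∎

### 2. *Proof of* (b) *and* (c)

As in Helly's theorem, the countable set will consist of jumps of monotone functions.

**Lemma 2.3.** *Let $A^p,B^p\subset X_p$ be two families of sets, both decreasing in $p$.*

(i) *For all but countably many $p$, the set $A^p$ is contained in the closure in $X_p$ of $\bigcup_{q>p}A^q$.*

(ii) *The set of $p$ for which $A^p$ and $B^p$ have different closures in $X_p$ is admissible.*

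*Proof.* Choose a countable set $\mathcal D\subset C_0^\infty(D)$ dense in $X_p$ for all integers $p\ge2$, hence for all $p$. For $\varphi\in\mathcal D$ the functions

$$\alpha_\varphi(p)=\operatorname{dist}_{X_p}(\varphi,A^p),\qquad\beta_\varphi(p)=\operatorname{dist}_{X_p}(\varphi,B^p)$$

are nondecreasing, with values in $[0,\infty]$. They are therefore all continuous outside one countable set $\Sigma$.

Let $p\notin\Sigma$, $u\in A^p$ and $\varepsilon>0$. Take $\varphi\in\mathcal D$ with $\|u-\varphi\|_p<\varepsilon$. Then $\alpha_\varphi(q)<\varepsilon$ for some $q>p$, so there is $v\in A^q$ with $\|v-\varphi\|_p\le\|v-\varphi\|_q<\varepsilon$. This proves (i).

The closures in (ii) differ if and only if $\alpha_\varphi(p)\ne\beta_\varphi(p)$ for some $\varphi\in\mathcal D$. If $p\notin\Sigma$, this inequality persists near $p$. Thus all but countably many points of the set in (ii) are interior points. ∎

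From now on we write

$$S^p=\text{s-}\underline{\mathrm{Lim}}\,K_n^p,\qquad U^p=\text{w-}\overline{\mathrm{Lim}}\,K_n^p.$$

Both families decrease in $p$, the set $S^p$ is closed, and $S^p\subset U^p$.

*Proof of* (b) *of Theorem A.* Given $p<q$, choose $t\in(p,q)$ at which the sequence converges weakly. By (a),

$$U^q\subset U^t=\text{w-}\underline{\mathrm{Lim}}\,K_n^t\subset S^p.$$

Lemma 2.3(i) now gives $U^p\subset S^p$ outside a countable set. ∎

*Proof of* (c) *of Theorem A.* Closed balls of $X_q$ are compact and metrizable in the weak topology. Every sequence of subsets of a compact metric space has a subsequence whose lower and upper topological limits agree. By a diagonal argument we arrange this for the intersections of $K_n^q$ with the ball of radius $R$, for all rational $q$ and all integers $R$.

Since weakly convergent sequences are bounded, the subsequence so obtained converges weakly for every rational $q$. Now apply (b). ∎

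## 3. The Exceptional Exponents

### 1. *Sequences of Open Sets*

The *divergence set* of a sequence of scales is the set $P$ of exponents for which $(K_n^p)$ does not converge. For a sequence of open sets $\Omega_n\subset D$ we take $K_n^p=W_0^{m,p}(\Omega_n)$.

**Theorem B.**

(a) *The divergence set of any sequence of scales is admissible. For a sequence of open sets, it either contains $(d,\infty)$ or is contained in $(1,d]$.*

(b) *For every $m\ge1$, $d\ge2$ and countable $\Sigma\subset(1,d]$, there is a sequence of open subsets of $D$ all of whose subsequences have divergence set exactly $\Sigma$.*

(c) *If $m=1$, every admissible set which contains $(d,\infty)$ or is contained in $(1,d]$ is the divergence set of a sequence of open subsets of $D$. If $d=2$ and $m$ is arbitrary, so is every admissible subset of $(1,2]$.*

For open sets, (a) shows that $\Sigma$ in Theorem A can be taken in $(1,d]$, and (b) shows that nothing more can be said about it. We do not determine the uncountable divergence sets when $m\ge2$ and $d\ge3$.

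### 2. *A Fixed Compact Set*

A compact set $F\subset\mathbb R^d$ is *$p$-stable* if every $u\in W^{1,p}(\mathbb R^d)$ vanishing a.e. off $F$ belongs to $W_0^{1,p}(\operatorname{int}F)$. By [16, Lemma 1.3], this means that $W_0^{1,p}(\Omega_n)$ converges to $W_0^{1,p}(\operatorname{int}F)$ when $\Omega_n$ is the $1/n$-neighbourhood of $F$.

**Theorem C.** *A set of exponents has the form $\{p:F\text{ is not }p\text{-stable}\}$, with $F\subset\mathbb R^d$ compact, if and only if it is an admissible subset of $(1,d]$.*

For $F\subset\mathbb C$, let $L_a^q(F)$ consist of the functions of $L^q(F)$ which are holomorphic in $\operatorname{int}F$. By the duality theorem of Havin and Bagby, the rational functions with poles off $F$ are dense in $L_a^q(F)$ if and only if $F$ is $q'$-stable; see [3], [13] and [1, Section 11.5].

**Corollary of Theorem C.** *As $F$ ranges over the compact subsets of $\mathbb C$, the sets of $q\in(1,\infty)$ for which rational approximation in $L_a^q(F)$ fails are exactly the admissible subsets of $[2,\infty)$.*

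## 4. Proofs of Theorems B and C

### 1. *Dyadic Sets*

Write $z=(y,x)\in\mathbb R\times\mathbb R^{d-1}$, and put

$$G=(-1,1)\times(0,1)^{d-1},\qquad\Gamma=G\cap\{y=0\}.$$

Let $\sigma$ be the surface measure on $\Gamma$.

Starting from $\mathcal C_0=\{\overline\Gamma\}$, form families $\mathcal C_l$ of closed dyadic $(d-1)$-cubes of side $2^{-l}$. At each step keep either all the children of every cube, or exactly one child of every cube. Let $N_l=\#\mathcal C_l$. Given numbers with

$$\nu_0=1,\qquad1\le\nu_{l+1}/\nu_l\le2^{d-1},$$

we can make $N_l$ the largest power of $2^{d-1}$ not exceeding $\nu_l$.

Let $E$ be the intersection over $l$ of the sets $\bigcup\mathcal C_l$, and let $\mu$ be a weak limit of the normalized surface measures on these sets. Then

$$\mu(B(z,2^{-l}))\le C/\nu_l,\qquad|\{\operatorname{dist}(\cdot,E)\le2^{-l}\}|\le C\nu_l2^{-ld}.\tag{4.1}$$

By II, for $s\le d$,

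$$\|\mu\|_{W^{-1,s'}}^{s'}\le C\sum_{l\ge0}\big(2^{l(d-s)}/\nu_l\big)^{1/(s-1)}.\tag{4.2}$$

Choose smooth functions $0\le\chi_l\le1$, equal to $1$ where $\operatorname{dist}(\cdot,E)\le2^{-l-1}$ and to $0$ where $\operatorname{dist}(\cdot,E)\ge2^{-l}$, with $|\nabla^i\chi_l|\le C2^{li}$ for $i\le m$. Since $|y|\le2^{-l}$ on the support of $\chi_l$,

$$\int|\nabla^m(y^{m-j}\chi_l)|^p\le C\nu_l2^{-l(d-jp)},\qquad1\le j\le m.\tag{4.3}$$

The constants in (4.1)–(4.3) do not depend on $(\nu_l)$.

### 2. *A Sequence with One Exceptional Exponent*

For $0\le i\le m$ put

$$V_i^p=\{u\in W_0^{m,p}(G):\partial_y^ku=0\text{ on }\Gamma\text{ for }0\le k<i\}.$$

By the trace theorem, $V_m^p=W_0^{m,p}(G\setminus\Gamma)$. Moreover $y^iC_0^\infty(G)$ is dense in $V_i^p$. Indeed, after contracting the support and mollifying in $x$, the traces $g_k$ of $\partial_y^ku$ belong to $C_0^\infty(\Gamma)$. Subtracting $\sum_{k=i}^{m-1}g_k(x)y^k/k!$, cut off in $y$, leaves an element of $V_m^p$.

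**Lemma 4.1.** *Let $1<s\le d$, and let $j(p)$ be the number of integers $1\le j\le m$ with $jp<s$. There are compact sets $E_n\subset\overline\Gamma$ such that $K_n^p=W_0^{m,p}(G\setminus E_n)$ converges to $V_{m-j(p)}^p$ for every $p\ne s$, while no subsequence converges for $p=s$.*

The limit also jumps at the exponents $s/j>1$, $2\le j\le m$, and there we must keep convergence. For this we use Cantor sets stopped after many generations. It is classical that Cantor sets distinguish capacities with the same product $jp$; see [1, Chapter 5].

*Proof.* For each $n$ put $L=n+2^n$ and

$$\tau_l=\begin{cases}2^{-l},&l\le n,\\2^{-n},&n\le l\le L,\\2^{-n-(l-L)},&l\ge L,\end{cases}\qquad\nu_l=2^{l(d-s)}\tau_l^{1-s}.$$

The ratio $\nu_{l+1}/\nu_l$ is $2^{d-1}$ or $2^{d-s}$, and $\sum_l\tau_l\le4$. Let $E_n$ and $\mu_n$ be the corresponding set and measure. Since $\mu_n$ and $\sigma$ give the same mass to each dyadic cube of side $2^{-n}$, we have $\mu_n\to\sigma$ weakly as measures.

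*The measures.* By (4.2), $(\mu_n)$ is bounded in $W^{-1,s'}$, so

$$\mu_n\rightharpoonup\sigma\quad\text{in }W^{-1,s'}(\mathbb R^d).\tag{4.4}$$

We claim that

$$\mu_n\to\sigma\quad\text{strongly in }W^{-j,p'}(\mathbb R^d)\quad\text{if }jp\ge s,\ (j,p)\ne(1,s).\tag{4.5}$$

For $jp>d$ this follows from the locally compact embedding of $W^{j,p}$ in the continuous functions.

Let $jp\le d$. Split $k_j=k'+k''$, where $0\le k'\le k_j$, the support of $k'$ lies in $B(0,2^{-l_0})$, and $k''$ is continuous. By dominated convergence, $k''*\mu_n$ converges in $L^{p'}$. Moreover

$$k'\le C\sum_{l\ge l_0}2^{l(d-j)}1_{B(0,2^{-l})}.$$

The function $z\mapsto\mu_n(B(z,2^{-l}))$ is bounded by $C/\nu_l$ and has integral $C2^{-ld}$. Hence

$$\|k'*\mu_n\|_{L^{p'}}\le C\sum_{l\ge l_0}\big(2^{l(d-jp)}/\nu_l\big)^{1/p}=C\sum_{l\ge l_0}2^{-l(jp-s)/p}\,\tau_l^{(s-1)/p}.$$

This tends to zero as $l_0\to\infty$, uniformly in $n\ge l_0$. That is clear if $jp>s$. If $jp=s$ and $j\ge2$, then $e=(s-1)/p\ge(2p-1)/p>1$, and the sum is at most $4\cdot2^{-l_0(e-1)}$. Thus $(k_j*\mu_n)$ is a Cauchy sequence in $L^{p'}$, and (4.5) follows from I.

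*Weak limits for $p\ne s$.* If $u_n\in K_n^p$, then $\partial_y^{m-j}u_n$ is a limit in $W^{j,p}$ of smooth functions vanishing near $E_n$. Therefore

$$\langle\mu_n,\varphi\,\partial_y^{m-j}u_n\rangle=0,\qquad\varphi\in C_0^\infty(G),\quad1\le j\le m.\tag{4.6}$$

Suppose $u_n\rightharpoonup u$ along a subsequence. For $j(p)<j\le m$, (4.5) allows us to pass to the limit, and $\partial_y^{m-j}u=0$ on $\Gamma$. Thus $u\in V_{m-j(p)}^p$.

*Strong limits for $p\ne s$.* If $j(p)=0$, then $V_m^p\subset K_n^p$ for all $n$. If $j=j(p)\ge1$, then (4.3) gives

$$\int|\nabla^m(y^{m-j}\chi_L)|^p\le C2^{n(s-1)-L(s-jp)}\to0.$$

For $\varphi\in C_0^\infty(G)$, the functions $\varphi y^{m-j}(1-\chi_L)\in K_n^p$ therefore converge strongly to $\varphi y^{m-j}$. By density, $K_n^p$ converges to $V_{m-j(p)}^p$.

*The exponent $s$.* Put $w_n=2^{-n}\sum_{l=n+1}^L\chi_l$, so that $w_n=1$ near $E_n$. Since $\nabla^my^{m-1}=0$, the functions $\nabla^m(y^{m-1}\chi_l)$ are nonzero on disjoint sets. By (4.3),

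$$\int|\nabla^m(y^{m-1}w_n)|^s\le C\,2^{-ns}\,2^n\,2^{n(s-1)}=C.$$

Since $w_n\to0$ a.e., the functions $\varphi y^{m-1}(1-w_n)\in K_n^s$ converge weakly to $\varphi y^{m-1}$.

On the other hand, by (4.4) and (4.6) with $j=1$, every strong limit $u$ along a subsequence has $\partial_y^{m-1}u=0$ on $\Gamma$. This fails for $\varphi y^{m-1}$ unless $\varphi=0$ on $\Gamma$. Hence no subsequence of $(K_n^s)$ converges. ∎

### 3. *Proof of Theorem B*

*Proof of* (a). The sequence converges at $p$ if and only if $S^p$ and $U^p$ have the same closure. Thus $P$ is admissible by Lemma 2.3(ii).

Suppose that $\overline D\setminus\Omega_n$ converges to $\overline D\setminus\Omega$ in the Hausdorff metric, and let $p>d$. Every compact subset of $\Omega$ lies in $\Omega_n$ for large $n$, so $W_0^{m,p}(\Omega)\subset S^p$. Uniform convergence of the derivatives of order $<m$, together with IV, gives $U^p\subset W_0^{m,p}(\Omega)$. Hence $P\subset(1,d]$.

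If the complements do not converge, two subsequences have different Hausdorff limits. They give different limit spaces for every $p>d$, so $P\supset(d,\infty)$. ∎

*Proof of* (b). Place disjoint rescaled copies $G_1,G_2,\dots$ of $G$ in $D$. Let $\Omega_n=\bigcup_i\Omega_{n,i}$, with $\Omega_{n,i}\subset G_i$ open. Then $W_0^{m,p}(\Omega_n)$ is the $\ell^p$-sum of the spaces $W_0^{m,p}(\Omega_{n,i})$.

A sequence of such sums converges if and only if each sequence of summands does. Indeed, the coordinate projections and injections are continuous, the elements with finitely many nonzero coordinates are dense in an $\ell^p$-sum, and the strong lower limit is closed.

Enumerate $\Sigma=\{s_i\}$ and use in $G_i$ the sequence of Lemma 4.1 with $s=s_i$. Every subsequence then converges precisely for $p\notin\Sigma$. ∎

*Proof of* (c). If $m=1$ or $d=2$, then $j(p)=1$ for all $p<s$. The limit in Lemma 4.1 is thus $V_{m-1}^p$ for $p<s$ and $V_m^p$ for $p>s$.

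Given $[a,b]\subset(1,d]$, use the sequence with $s=a$ for odd $n$, and that with $s=b$ for even $n$. Since $V_{m-1}^p\ne V_m^p$, the divergence set is exactly $[a,b]$. Forming sums as in (b), we obtain every admissible subset of $(1,d]$.

For $m=1$ we can add $(d,\infty)$ by using one more box, from which a point is removed for odd $n$ only. A point has positive capacity precisely for $p>d$. ∎

### 4. *Proof of Theorem C*

Necessity follows from Lemma 2.3(ii), applied in a ball $D\supset F$ to the two spaces in the definition of stability. For $p>d$ every $F$ is stable, by continuity and IV.

For sufficiency we follow the classical scheme of holes accumulating on a small set. The set will fix the lower end of an interval of instability, and the holes its upper end.

**Lemma 4.2.** *Let $Q$ be an open cube with $|Q|\le1$, and let $b\le d$, $q>b$, $\delta>0$. There are a nonempty finite union $H$ of open balls and a function $h\in C_0^\infty(Q)$, with $h=1$ on $H$ and $\|h\|_{W^{1,b}}<\delta$, such that*

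$$\frac1{|Q|}\int_Q|u|\le\delta\|\nabla u\|_{L^q(Q)}\tag{4.7}$$

*for all $u\in W^{1,q}(Q)$ vanishing a.e. on $H$.*

*Proof.* Divide $Q$ into $n^d$ equal cubes, and let $H$ consist of the balls of radius $r$ at their centres.

If $b<d$, we may suppose $q<d$, by Hölder's inequality. Choose $s\in(b,q)$ and $r^{d-s}=n^{-d}$, so that $nr\to0$. Cutoffs at scale $r$ give

$$\|h\|_{W^{1,b}}^b\le Cn^dr^{d-b}=Cr^{s-b}\to0.$$

On each small cube $Q'$, the Sobolev–Poincaré inequality bounds the mean of $u$ by

$$|u_{Q'}|^q\,r^{d-q}\le C\int_{Q'}|\nabla u|^q.$$

Hence

$$\int_Q|u|^q\le C(r^{q-s}+n^{-q})\int_Q|\nabla u|^q,$$

and (4.7) holds for large $n$.

If $b=d$, Morrey's inequality gives (4.7) for large $n$, whatever $r$ is. Points have zero $d$-capacity, so we can choose $h$ of small norm equal to $1$ near the centres, and then take $r$ small. ∎

*Proof of sufficiency in Theorem C.* We first realize an interval $[a,b]\subset(1,d]$. Let $E$ be the dyadic set of Subsection 1 with

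$$\nu_l=2^{l(d-a)}(1+l/3)^{2(a-1)}.$$

The ratios $\nu_{l+1}/\nu_l$ lie in $[1,2^{d-1}]$, because $(4/3)^2<2$. By (4.2), $E$ carries a probability measure belonging to $W^{-1,a'}$. It therefore has positive $p$-capacity for $p\ge a$. By (4.3) with $m=j=1$, it has zero $p$-capacity for $p<a$.

Enumerate as $Q_1,Q_2,\dots$ the disjoint open cubes

$$(2^{-l},2^{1-l})\times\operatorname{int}I,\qquad I\in\mathcal C_l,\quad l\ge0,$$

where $I$ is regarded as a cube of $\mathbb R^{d-1}$. They accumulate exactly on $E$. Each point of $E$ has arbitrarily small cubes $Q_k$ within a fixed multiple of their side.

Apply Lemma 4.2 in $Q_k$, with $q=b+1/k$ and $\delta=2^{-k}$, to obtain $H_k$ and $h_k$. Let $B$ be an open ball containing the closure of $\bigcup Q_k$, and put

$$F=\overline B\setminus\bigcup_kH_k.$$

The complement of $\operatorname{int}F$ consists of $\mathbb R^d\setminus B$, the sets $\overline{H_k}$, and $E$.

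Let $u\in W^{1,p}(\mathbb R^d)$ vanish a.e. off $F$. The complement of $F$ has positive lower density at each point of $\mathbb R^d\setminus B$ and of $\overline{H_k}$. Hence $u=0$ q.e. on these sets, by III. By IV, $F$ is $p$-stable if and only if every such $u$ vanishes q.e. on $E$.

If $p<a$, this is automatic.

If $p>b$, then (4.7) and Hölder's inequality give, for large $k$,

$$\frac1{|Q_k|}\int_{Q_k}|u|\le2^{-k}\|\nabla u\|_{L^p}.$$

Thus $u$ vanishes at each of its Lebesgue points in $E$, and $F$ is $p$-stable.

Finally let $a\le p\le b$. The series $h=\sum h_k$ converges in $W^{1,p}$. Its partial sums vanish near $E$, so $h=0$ q.e. on $E$, while $h=1$ on every $H_k$. Take $\zeta\in C_0^\infty(B)$ equal to $1$ on $E$. Then $\zeta(1-h)$ vanishes off $F$ and equals $1$ q.e. on $E$, which has positive capacity. Hence $F$ is unstable exactly for $p\in[a,b]$.

For an admissible set $\bigcup_i[a_i,b_i]\subset(1,d]$, place rescaled copies $F_i$ of these compact sets in the balls $B(2^{-i}e_1,2^{-i-3})$, and put $F=\{0\}\cup\bigcup_iF_i$. Each $F_i$ is at positive distance from the rest of $F$, and the origin has zero capacity for $p\le d$. By cutoffs and IV, $F$ is $p$-stable for such $p$ if and only if every $F_i$ is. For $p>d$ it is stable, as noted above. ∎
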